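\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\numberwithin{assumption}{section}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}
\numberwithin{lemma}{section}
\numberwithin{table}{section}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\toD}{\overset{\mathsf{D}}{\to}}

\begin{document}

\begin{center}
{\large \textbf{The Claims behind the Log-Normal Chain-Ladder}}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\noindent \textsc{Summary}
A log-normal payment is infinitely divisible, so it is the sum of a Poisson process of claims.
We describe these claims when the parameters are known and the log-scale variance $\omega^2$ shrinks.
They undergo the phase transition of the Erd\H{o}s--R\'enyi random graph.
Given that a payment is $e^c$ times its median, the share of its largest claim converges to the share of the giant component in a random graph with mean degree $c$.
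Thus a large claim appears precisely when the payment exceeds $e$ times its median.
Near this threshold the claims follow Aldous's limit law for critical random graphs.
We also find the L\'evy density of the log-normal distribution, with a relative error that vanishes uniformly over all claim sizes as $\omega\to0$.
A reserve made of several independent cells has a threshold too, at which the largest claim can jump.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Each entry of a reserving triangle is a total of claims that are not observed individually.
In the over-dispersed Poisson model of Harnau and Nielsen (2018) one can think of the entries as compound Poisson sums with many terms.
Kuang and Nielsen (2018) give a parallel theory for the log-normal chain-ladder.
It rests on two ideas.
The first is that the log-normal distribution is infinitely divisible, by Thorin (1977), so that it too is the distribution of a sum of claims.
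The second is to let the log-scale variance $\omega^2$ shrink in a triangle of fixed dimension.

Together these ideas raise a question.
The distribution of an infinitely divisible total determines the frequency and severity of its claims.
An actuary who adopts the log-normal chain-ladder with this interpretation has therefore adopted a claims model.
Which model is it when $\omega$ is small?
In particular, does it attribute a bad outcome to many small claims or to one large claim?
The distinction matters for reinsurance that is written per claim.

The answer is that the claims behave like the components of a random graph.
Suppose a payment turns out to be $e^c$ times its median.
For $c\le1$ every claim is an asymptotically negligible part of it.
For $c>1$ exactly one claim is not negligible, and its limiting share $\rho$ is the positive root of $1-\rho=e^{-c\rho}$.
This is the equation of Erd\H{o}s and R\'enyi (1960) for the giant component.
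For instance, half of a payment of four times the median comes from one claim.
When $c-1$ is of order $\omega^{2/3}$, the ordered claims have the limit found by Aldous (1997) for critical random graphs.
The link is an exact sampling identity that holds for every $\omega$.

The claim intensity, or L\'evy density, of the log-normal distribution has no known closed form.
Bondesson (2002) computed it numerically and studied it near zero and infinity.
Watanabe and Yamamuro (2010) proved his conjecture that it is equivalent to the log-normal density at infinity.
These results are for fixed $\omega$.
Laverny, Ferriero and Nisipasu (2022) discuss the practical difficulty of dividing log-normal losses into pieces.
Asmussen, Jensen and Rojas-Nandayapa (2016) approximate the Laplace transform through Lambert's $W$ function, and Pakes (2011) studies infinitely divisible laws built from $W$.
This corresponds to the claims of order $\omega^2$ below, but does not describe the larger claims that cause the transition.
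We find the L\'evy density for all claim sizes as $\omega\to0$.
We are not aware of earlier results of that kind, or of results on the claims given a log-normal total.

Our starting point is the relation between log-normal cumulants and connected graphs, which goes back to Mallows and Riordan (1968).
We combine it with known asymptotics for the probability that a random graph is connected.
Thorin's theorem supplies the convexity that turns these statements about moments into statements about the density.

In \S\ref{s:review} we recall the model and the facts needed about random graphs.
The results are in \S\ref{s:claims}.
A numerical illustration follows in \S\ref{s:num}, and \S\ref{s:conclusion} concludes.
The proofs are collected in the Appendix.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Review of log-normal payments and random graphs}
\label{s:review}

\subsection{Model}

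Let $Y_{ij}$ be the payment for accident year $i$ and development year $j$.
Let $\mathcal{A}$ be a fixed, finite, non-empty set of cells, such as the lower triangle or one of its rows.
The reserve is $Y_{\mathcal A}=\sum_{i,j\in\mathcal A}Y_{ij}$.

\begin{assumption}
\label{as:LN}
\textbf{Log-normal model}.
The variables $\log Y_{ij}$ are independent $\mathsf N(\mu_{ij},\omega^2)$.
The medians $m_{ij}=\exp(\mu_{ij})$ do not depend on $\omega$.
\end{assumption}

The chain-ladder has $\mu_{ij}=\alpha_i+\beta_j+\delta$.
Any other predictor, for instance one with a calendar effect, is also allowed.
The parameters are taken as known throughout.

\subsection{Claims}

Let $Y$ be a payment with median one and let $f$ be its density, with $f=0$ on $(-\infty,0]$.
Thorin proved that $Y$ is a generalized gamma convolution, see also Bondesson (1992).

\begin{theorem}
\label{t:Thorin}
\textbf{(Thorin, 1977)}
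For each $\omega>0$ there is a measure $U$ on $(0,\infty)$ such that, for $z\ge0$,
$$
\E e^{-zY}=\exp\Big\{-\int_0^\infty(1-e^{-zx})\frac{K(x)}{x}\,dx\Big\},
\qquad
K(x)=\int e^{-xs}\,U(ds).
$$
\end{theorem}

The L\'evy density is $K(x)/x$, and $K$ is decreasing and log-convex.
We realize $Y_{ij}$ as the sum of the points of a Poisson process with intensity $K(x/m_{ij})/x$, independently over cells.
These points are the \emph{claims}.
There are infinitely many, but only finitely many exceed any positive level.

We will condition on the payment.
The $l$th factorial moment density of a point process is the expected density of its ordered $l$-tuples of distinct points.
By Mecke's formula for Poisson processes, the claims given $Y=r$ have factorial moment densities
\begin{equation}
\frac{f(r-x_1-\dots-x_l)}{f(r)}\prod_{i=1}^l\frac{K(x_i)}{x_i},
\label{palm}
\end{equation}
and
\begin{equation}
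rf(r)=\int_0^rK(x)f(r-x)\,dx .
\label{conv}
\end{equation}
Equation (\ref{conv}) holds for every $r>0$ by continuity.
As in Perman, Pitman and Yor (1992), we use the version of the conditional law which first draws one claim $x$ from the density $K(x)f(r-x)/\{rf(r)\}$ and then draws the rest given the total $r-x$.
Then (\ref{palm}) also holds for every $r>0$.
Indeed, tuples containing the first claim contribute the fraction $\sum x_i/r$ of (\ref{palm}), and by (\ref{conv}) the other tuples contribute the remainder.

\subsection{Random graphs}

The graph $G(n,p)$ has $n$ vertices, and each pair is joined independently with probability $p$.
For real $c$, let $\rho(c)$ be the largest root in $[0,1)$ of
\begin{equation}
1-\rho=e^{-c\rho}.
\label{rho}
\end{equation}
The function $\rho$ is continuous and non-decreasing, and it is positive exactly when $c>1$.
Erd\H{o}s and R\'enyi (1960) showed that the largest component of $G(n,c/n)$ holds a limiting share $\rho(c)$ of the vertices.

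For $p=n^{-1}+\lambda n^{-4/3}$, Aldous (1997) showed that the ordered component sizes, divided by $n^{2/3}$, converge in distribution to
$\gamma_1(\lambda)\ge\gamma_2(\lambda)\ge\cdots$.
These are the ordered lengths of the excursions above past minima of a standard Brownian motion with drift $\lambda-s$ at time $s$.
We will also need the function
$$
\Psi(s)=\E\exp\Big\{s\int_0^1\mathbf e(u)\,du\Big\},
$$
where $\mathbf e$ is a standard Brownian excursion.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The claims in the log-normal chain-ladder model}
\label{s:claims}

We first give the exact link to random graphs.
We then find the claim intensity, and use it to study the largest claims in a payment and in a reserve.

\subsection{An exact representation}

Pick $n$ units of money at random from the reserve.
That is, draw $n$ claims with replacement, with probabilities proportional to their sizes.
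Let $\Pi_n$ be the partition of $\{1,\dots,n\}$ that groups the draws giving the same claim, as in Pitman (2003).
We put weight on bad outcomes through the probability $\Prob_n$ with density $Y_{\mathcal A}^n/\E Y_{\mathcal A}^n$ relative to the original probability.

\begin{theorem}
\label{t:exact}
Suppose Assumption \ref{as:LN} holds, and let $p=1-\exp(-\omega^2)$.
For all $\omega>0$ and $n\ge1$, as a function of the partition $\pi$,
$$
\Prob_n(\Pi_n=\pi)\ \propto\
\Prob\{\text{the components of $G(n,p)$ form $\pi$}\}
\prod_{B\in\pi}\ \sum_{i,j\in\mathcal A}m_{ij}^{|B|}.
$$
In particular, for a single cell, $\Pi_n$ is distributed under $\Prob_n$ as the component partition of $G(n,p)$.
\end{theorem}

For a single cell, $\log(Y_{ij}/m_{ij})$ is $\mathsf N(n\omega^2,\omega^2)$ under $\Prob_n$.
A payment of $e^c$ times the median, with $c>0$, thus corresponds to a graph with about $c/\omega^2$ vertices and mean degree about $c$.
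For $q$ cells with equal medians each component gets the weight $q$.
This is the random-cluster model of Fortuin and Kasteleyn (1972) on the complete graph.

\subsection{The claim intensity}

Small claims are described by
$$
K_0(y)=\frac1\pi\int_0^\pi\int_{y\chi(\theta)}^\infty\frac{e^{-s}}s\,ds\,d\theta,
\qquad
\chi(\theta)=\frac{\theta}{\sin\theta}\,e^{-\theta\cot\theta}.
$$
For larger claims we associate with each $x>0$ the unique pair $0<a<1<b$ for which
\begin{equation}
ae^{-a}=be^{-b},\qquad e^b-e^a=x,
\label{ab}
\end{equation}
and we define
$$
I(x)=\frac{b^2-a^2}2,\qquad v(x)=\frac{a+b-ab}{b-a}.
$$
The symbol $\sim$ means that the ratio of the two sides tends to one.

\begin{theorem}
\label{t:levy}
Let $\omega\to0$, and let $x>0$ depend on $\omega$.

\noindent
$(i)$ If $x=\mathrm O(\omega^{2/3})$, then
$$
K(x)\sim\omega^{-2}K_0(x/\omega^2)\,\Psi\{(x/e)^{3/2}/\omega\}.
$$
$(ii)$ If $x/\omega^{2/3}\to\infty$, then
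$$
K(x)\sim\frac{1-a}{\omega\sqrt{2\pi v(x)}}\,\exp\{-I(x)/\omega^2\}.
$$
\end{theorem}

Every sequence of claim sizes has a subsequence of one of these types, so the theorem covers the whole half-line.
A typical claim in cell $i,j$ has size of order $\omega^2m_{ij}$.
In that unit the claims have asymptotic intensity $\omega^{-2}K_0(y)/y$.
Hence a small $\omega$ acts as a large exposure $\omega^{-2}$ with a universal severity profile, and the chain-ladder parameters only scale the severities.

\subsection{The largest claims in a payment}

Let $S_1\ge S_2\ge\cdots$ be the claims in cell $i,j$ divided by $Y_{ij}$.
The next theorem gives the phase transition.

\begin{theorem}
\label{t:share}
Suppose Assumption \ref{as:LN} holds, and condition on $Y_{ij}=m_{ij}e^c$.
Then, as $\omega\to0$,
$$
S_1\to\rho(c),\qquad S_2\to0
$$
in probability, uniformly over $c$ in bounded sets.
\end{theorem}

There are three limit distributions, according to the position of $c$ relative to one.

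\begin{theorem}
\label{t:fluct}
Suppose Assumption \ref{as:LN} holds.
Condition on $Y_{ij}=m_{ij}e^c$ and let $\omega\to0$.

\noindent
$(i)$ Let $c<1$ be fixed.
Put $L=\log\omega^{-2}$ and $\eta=(1-ce^{1-c})^{3/2}/\sqrt{2\pi}$.
Then, for real $z$,
$$
\Prob\{(e^{c-1}-c)\,\omega^{-2}S_1\le L-\tfrac52\log L+z\}\to\exp(-\eta e^{-z}).
$$
$(ii)$ Let $c=1+\lambda\omega^{2/3}$ for a fixed real $\lambda$.
Then, for every $l$,
$$
\omega^{-2/3}(S_1,\dots,S_l)\toD\{\gamma_1(\lambda),\dots,\gamma_l(\lambda)\}.
$$
$(iii)$ Let $c>1$ be fixed and write $\rho=\rho(c)$.
Then
$$
\omega^{-1}(S_1-\rho)\toD
\mathsf N\Big\{0,\ \frac{\rho(1-\rho)^2(2-\rho-c+c\rho)}{(1-c+c\rho)^2}\Big\}.
$$
\end{theorem}

The transition does not extend to the whole generalized log-normal class of Kuang and Nielsen (2018).
That class contains gamma payments with shape $\omega^{-2}$, and the claim shares of a gamma variable are independent of its total.
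Two models with the same asymptotic $\mathsf t$ forecast can therefore explain a bad outcome in different ways.

\subsection{The largest claim in a reserve}

We now condition on $Y_{\mathcal A}\ge r$ for a fixed $r>\sum m_{ij}$, where sums are over $\mathcal A$.
The most likely log deviations of the cells solve the problem
\begin{equation}
\text{minimize}\quad\sum u_{ij}^2
\qquad\text{subject to}\quad\sum m_{ij}\exp(u_{ij})\ge r.
\label{min}
\end{equation}
Choose a solution for each $r$ and let $u(r)$ be its largest coordinate.
With $\bar m=\max_{\mathcal A}m_{ij}$, put
$$
H(r)=\bar m\,e^{u(r)}\rho\{u(r)\}.
$$
Finally, let $u^*_{ij}\in(0,1]$ solve $ue^{1-u}=m_{ij}/\bar m$.

\begin{theorem}
\label{t:reserve}
Suppose Assumption \ref{as:LN} holds.

\noindent
$(i)$ The function $H$ is non-decreasing.
Let $r$ be a continuity point, and condition on $Y_{\mathcal A}\ge r$.
As $\omega\to0$, the largest claim in the reserve tends to $H(r)$ and the second largest tends to zero, in probability.

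\noindent
$(ii)$ There is a threshold $r_c$ with $H(r)=0$ for $r<r_c$ and $H(r)>0$ for $r>r_c$.
It satisfies
$$
\sum m_{ij}+(e-1)\bar m\ \le\ r_c\ \le\ e\bar m\sum u^*_{ij}.
$$
$(iii)$ If at least three cells have median $\bar m$, or if $\sum m_{ij}^2\ge100\,\bar m^2$, then $\lim_{r\downarrow r_c}H(r)>0$.
\end{theorem}

For one cell both bounds equal $e\bar m$, and the large claim grows continuously from zero.
In a well diversified reserve it appears with a jump.
The conditions in $(iii)$ are only sufficient.
The first mirrors the discontinuous transition of the random-cluster model with $q>2$, see Bollob\'as, Grimmett and Janson (1996).

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Numerical illustration}
\label{s:num}

Table \ref{tab:rho} evaluates the limit in Theorem \ref{t:share}.
It does not depend on the chain-ladder parameters.

\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
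\hline
payment/median & $\le e$ & 3 & 4 & 5 & 10\\
share of largest claim & 0 & 0.17 & 0.50 & 0.65 & 0.86\\
\hline
\end{tabular}
\caption{Limiting share of the largest claim in a log-normal payment.}
\label{tab:rho}
\end{table}

Kuang and Nielsen (2018) estimate $\omega^2$ by 0.169 for a US casualty triangle.
At this value the threshold $c=1$ is the 99.25\% quantile of a single cell.
The 99.5\% quantile has $c=1.06$, or $\lambda=0.11$.
The one in 200 outcome for a cell is therefore close to the centre of the critical window.
The window is wide, however, since $\omega^{2/3}=0.55$, and the corresponding graph has only about six vertices.
For these data the limit theorems give a qualitative picture only, whereas Theorem \ref{t:exact} is exact.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}
\label{s:conclusion}

Read as a model of aggregate claims, the log-normal chain-ladder has definite implications when $\omega$ is small.
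Payments up to $e$ times the median consist of many small claims.
Larger payments contain one large claim, whose share is that of the giant component of a random graph.
These implications could be compared with individual claims data where such data exist.

We have not given rates of convergence, and we have not allowed for estimation error.
Both would be needed before using the approximations to price reinsurance.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\section{Appendix: Proofs of Theorems}

We write $h=\omega^2$ and $p=1-e^{-h}$.
The letters $C$ and $\delta$ denote positive constants that do not depend on $h$ and may change between lines.
Let $P_n$ be the probability that $G(n,p)$ is connected.
The cumulants of $Y$ are $\kappa_n=\int_0^\infty x^{n-1}K(x)\,dx$.
With $J(y)=(\log y)^2/2$ we have $yf(y)=(2\pi h)^{-1/2}e^{-J(y)/h}$.
\bigskip

\noindent
\textbf{Proof of Theorem \ref{t:exact}.}
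The components of $G(n,p)$ form $\pi$ when each block is connected and none of the $(n^2-\sum_{B\in\pi}|B|^2)/2$ pairs between blocks is joined.
This has probability
\begin{equation}
e^{-hn^2/2}\prod_{B\in\pi}e^{h|B|^2/2}P_{|B|}.
\label{graphpart}
\end{equation}
These probabilities sum to one, and $\E Y^n=e^{hn^2/2}$.
The relations $\E Y^n=\sum_\pi\prod_{B\in\pi}\kappa_{|B|}$ determine the cumulants.
We thus recover the known identity
\begin{equation}
\kappa_n=e^{hn^2/2}P_n.
\label{cumulant}
\end{equation}

Given the claims, the probability that $\Pi_n=\pi$ is $Y_{\mathcal A}^{-n}\sum\prod_{B\in\pi}x_B^{|B|}$, summed over all assignments of distinct claims $x_B$ to the blocks.
The density of $\Prob_n$ cancels $Y_{\mathcal A}^{-n}$.
Mecke's formula then gives
$$
\Prob_n(\Pi_n=\pi)=\frac1{\E Y_{\mathcal A}^n}\prod_{B\in\pi}\Big(\kappa_{|B|}\sum_{i,j\in\mathcal A}m_{ij}^{|B|}\Big).
$$
Insert (\ref{cumulant}) and compare with (\ref{graphpart}).
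\hfill$\square$
\bigskip

The remaining proofs use three published results on random graphs.
Part $(a)$ below rests on Wright (1977) and Spencer (1997), see Janson and Spencer (2007).
Part $(b)$ is due to Stepanov (1970) when $nh$ is bounded away from zero, see van der Hofstad and Spencer (2006) for the full range.
Part $(c)$ is due to Janson and Spencer (2007).

\begin{lemma}
\label{l:graphs}
$(a)$ If $n\to\infty$ and $hn^{3/2}\to s\in[0,\infty)$, then
$$
P_n\sim n^{n-2}p^{n-1}(1-p)^{(n-1)(n-2)/2}\,\Psi(s).
$$
$(b)$ If $hn^{3/2}\to\infty$ while $nh$ is bounded, then
$$
P_n\sim\Big(1-\frac{nh}{e^{nh}-1}\Big)(1-e^{-nh})^n .
$$
$(c)$ The point process $\{\gamma_i(\lambda)\}$ has factorial moment densities
\begin{equation}
\exp\Big\{\frac{(\lambda-\xi_1-\dots-\xi_l)^3-\lambda^3}6\Big\}
\prod_{i=1}^l\frac{\Psi(\xi_i^{3/2})}{\sqrt{2\pi}\,\xi_i^{5/2}}.
\label{JS}
\end{equation}
\end{lemma}

We pass from weak to pointwise convergence through the following standard fact.
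It holds because convex functions that are bounded in $L^1$ on compact intervals are locally bounded and locally equi-Lipschitz.

\begin{lemma}
\label{l:convex}
Let $\phi_h$ be non-negative convex functions on an open interval.
If the measures $\phi_h(\zeta)d\zeta$ converge vaguely to $\phi(\zeta)d\zeta$ with $\phi$ continuous, then $\phi_h\to\phi$ locally uniformly.
\end{lemma}

We next record some calculus for the pair (\ref{ab}).
Put $d=b-a$ and $t=ae^{-a}$.
Then $a=d/(e^d-1)$, $e^a=a/t$, $e^b=b/t$ and $x=d/t$.
As $d$ runs from $0$ to $\infty$, so does $x$, while $b$ increases and $a$ and $t$ decrease.
Let $g(d)=d^2/2+d\log(1-e^{-d})$.
Differentiation gives
\begin{equation}
g'(d)=\log x,\qquad g''(d)=v,\qquad I(x)=d\log x-g(d),
\label{g}
\end{equation}
and hence
\begin{equation}
I'(x)=t,\qquad I''(x)=-\frac{(b-1)(1-a)}{x^2v}.
\label{Iprime}
\end{equation}
In particular $I$ is increasing and concave.
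As $d\to0$ we have $x/e=d+d^3/8+\mathrm O(d^5)$ and $I=d+d^3/12+\mathrm O(d^5)$.
Therefore, as $x\to0$,
\begin{equation}
I(x)=\frac xe-\frac1{24}\Big(\frac xe\Big)^3+\mathrm O(x^5),
\qquad d\sim\frac xe,\qquad v\sim\frac1d,\qquad 1-a\sim\frac d2.
\label{Ismall}
\end{equation}
As $x\to\infty$ we have $a\to0$, $v\to1$ and $b\sim\log x$.

The exponential cost of a claim $x$ within a payment $r$ will be
$$
D_r(x)=I(x)+J(r-x)-J(r),\qquad 0\le x<r,
$$
where $D_r(0)=0$ and $D_r(x)\to\infty$ as $x\to r$.

\begin{lemma}
\label{l:shape}
If $r\le e$, then $D_r$ is strictly increasing.
If $r>e$, then $D_r$ first increases strictly, then decreases strictly to the value zero at $x_r=r\rho(\log r)$, and then increases strictly.
The point $x_r$ is the claim size for which $e^b=r$.
\end{lemma}

\noindent
\textbf{Proof.}
We have $D_r'(x)=t-J'(r-x)$.
The function $J'(y)=(\log y)/y$ equals $t$ at $e^a$ and $e^b$ only, and exceeds $t$ exactly between them.
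So $D_r'(x)<0$ exactly when $e^b<r<x+e^b$, and $D_r'(x)=0$ only when $r$ equals one of these bounds.
Both bounds increase strictly from $e$ as $x$ increases, which gives the shape.
When $e^b=r$ we have $r-x=e^a$, so $D_r(x)=0$.
Moreover $x/r=1-e^{a-b}=1-a/b$, which solves (\ref{rho}) with $c=b$.
\hfill$\square$
\bigskip

\noindent
\textbf{Proof of Theorem \ref{t:levy}.}
By passing to subsequences it is enough to treat the following four cases.

1. \textit{The case $x/h\to y\in(0,\infty)$.}
For fixed $n$, Cayley's formula and (\ref{cumulant}) give $\kappa_n\sim n^{n-2}h^{n-1}$.
Thus $\int y^{n-1}hK(hy)\,dy\to n^{n-2}$.

We check that $K_0$ has these moments.
On the curve $u=\theta\cot\theta+\mathrm i\theta$, $|\theta|<\pi$, we have $e^u/u=1/\chi(\theta)$ and $\mathrm{Im}(du/u)=d\theta$.
Deforming a circle to this curve gives
$$
\frac{n^n}{n!}=\frac1{2\pi\mathrm i}\oint\frac{e^{nu}}{u^{n+1}}\,du=\frac1\pi\int_0^\pi\chi(\theta)^{-n}d\theta.
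$$
Hence $\int y^{n-1}K_0(y)\,dy=\{(n-1)!/n\}\,n^n/n!=n^{n-2}$.
Further, $\chi$ is increasing on $(0,\pi)$ with $e\chi(\theta)=1+\theta^2/2+\mathrm O(\theta^4)$.
Laplace's method gives
\begin{equation}
K_0(y)\sim(2\pi)^{-1/2}(e/y)^{3/2}e^{-y/e},\qquad y\to\infty.
\label{K0tail}
\end{equation}
So the moments determine the measure $K_0(y)dy$, and $hK(hy)dy$ converges weakly to it.
By Lemma \ref{l:convex}, $hK(hy)\to K_0(y)$ locally uniformly.
This is $(i)$, since the argument of $\Psi$ vanishes.

2. \textit{The case $x/h\to0$.}
For $z>0$ let $V$ have density proportional to $\exp\{-u^2/(2h)-ze^u\}$.
Its mode is $-W(hz)$, where $W$ is the inverse of $w\mapsto we^w$ on $(0,\infty)$.
Differentiating in Theorem \ref{t:Thorin} gives
$$
T(z):=\int\frac{U(ds)}{1+s/z}=\E(ze^V).
$$
Integration by parts shows that $\E(V/h+ze^V)=0$ and $\E\{(V-u_0)(V/h+ze^V)\}=1$ for every constant $u_0$.
The first identity gives $hT(z)=-\E V$.
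The second, with $u_0$ equal to the mode, gives $\E(V-u_0)^2\le h$.
It also gives $\mathsf{Cov}(V,ze^V)\le1$.
Therefore
$$
|hT(z)-W(hz)|\le\sqrt h,\qquad hzT'(z)=\mathsf{Cov}(V,ze^V)\le1.
$$
Since $|e^{-s}-(1+s)^{-1}|\le Cs(1+s)^{-2}$, we get $|K(1/z)-T(z)|\le CzT'(z)\le C/h$.
Thus $hK(hy)=W(1/y)+\mathrm O(1)$ uniformly in $y>0$ and $h\le1$.
By step 1 the same holds for $K_0(y)$.
As $W(1/y)\to\infty$ when $y\to0$, this proves $(i)$.

3. \textit{The case where $x/h\to\infty$ and $x$ is bounded.}
Let $n_0=d/h$, $n=\lfloor n_0\rfloor$ and $\tau^2=hv$.
Then $n\to\infty$.
The product $n_0\tau^2=a+b-ab$ is bounded and at least one, so we may assume that it has a limit $\beta$.
We may also assume that $s=hn_0^{3/2}=d^{3/2}/\omega$ has a limit in $[0,\infty]$.

Write $P_m=B_m(1-e^{-mh})^m$, so that $\kappa_m=B_m\exp\{g(mh)/h\}$ by (\ref{cumulant}).
Consider integers $m=n_0+\mathrm O(\sqrt{n_0})$.
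Lemma \ref{l:graphs} gives $B_m\sim B$, where
\begin{equation}
B=\frac h{d^2}\,\Psi(s)e^{-s^2/24}\quad\text{if $s$ is bounded},
\qquad
B=1-a\quad\text{if $s\to\infty$}.
\label{B}
\end{equation}
In the first case we used $mh\to0$, so that $P_m\sim m^{m-2}h^{m-1}e^{-hm^2/2}\Psi(s)$, together with
$1-e^{-u}=u\exp\{-u/2+u^2/24+\mathrm O(u^4)\}$.
Since $g'''(d)=\mathrm O(d^{-2})$, a Taylor expansion and (\ref{g}) give
\begin{equation}
\kappa_mx^{-m}\sim B\exp\{-I(x)/h+(m-n_0)^2\tau^2/2\}.
\label{mellin}
\end{equation}

Let $X$ have density $y^{n-1}K(y)/\kappa_n$.
By (\ref{mellin}), $\E(X/x)^j\sim\exp(j^2\tau^2/2)$ for integers $j=\mathrm O(1/\tau)$ of either sign.
The moment generating function of $\tau^{-1}\log(X/x)$ is convex and $\tau\to0$, so it converges everywhere to that of $\mathsf N(0,1)$.
Hence $(X/x-1)/\tau\toD\mathsf N(0,1)$.
This variable has density
$$
\tau x^n\kappa_n^{-1}(1+\tau\zeta)^{n-1}K(x+x\tau\zeta).
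$$
Multiply by $e^{(n-1)\tau\zeta}(1+\tau\zeta)^{1-n}$, which tends to $e^{\beta\zeta^2/2}$ locally uniformly.
The product is convex in $\zeta$, because $K$ is log-convex.
Lemma \ref{l:convex} at $\zeta=0$ gives $\tau x^nK(x)/\kappa_n\to(2\pi)^{-1/2}$.
With (\ref{mellin}) we get
$$
K(x)\sim\frac B{\sqrt{2\pi hv}}\,e^{-I(x)/h}.
$$
If $s\to\infty$ this is $(ii)$.
If $s$ is bounded, then (\ref{Ismall}) and (\ref{B}) turn it into
\begin{equation}
K(x)\sim(2\pi)^{-1/2}\,\omega\,(e/x)^{3/2}e^{-x/(eh)}\,\Psi\{(x/e)^{3/2}/\omega\},
\label{Kmid}
\end{equation}
which is $(i)$ by (\ref{K0tail}).

Steps 1 and 3 also show that, for any fixed $M$ and all small $h$,
\begin{align}
K(x)&\le Ch^{-1}e^{-I(x)/h}, && h\le x\le M,
\label{bound1}\\
K(x)&\le C(x^3/h)^{1/2}e^{-I(x)/h}, && h^{1/3}\le x\le M.
\label{bound2}
\end{align}

4. \textit{The case $x\to\infty$.}
We must show that $K(x)\sim(2\pi h)^{-1/2}e^{-I(x)/h}$.

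We start with an upper bound for any $x>0$.
Let $r=e^b$ and $\ell=-K'(x)/K(x)\ge0$.
By log-convexity, for $u<b$,
$$
K(r-e^u)\ge K(x)\exp\{\ell(e^u-e^a)\}\ge K(x)\exp\{\ell e^a(u-a)\}.
$$
Insert this in (\ref{conv}) and keep only $u=a+\omega z$ with $|z|<d/\omega$.
With $N$ standard normal and $\varphi$ its density, symmetry gives
$$
rf(r)\ge K(x)e^{-a^2/(2h)}\int_{|z|<d/\omega}e^{(\ell e^a\omega-a/\omega)z}\varphi(z)\,dz
\ge K(x)e^{-a^2/(2h)}\,\Prob(|N|<d/\omega).
$$
Therefore, uniformly over $x\ge1$,
\begin{equation}
K(x)\le\{1+\mathrm o(1)\}(2\pi h)^{-1/2}e^{-I(x)/h}.
\label{upper}
\end{equation}

Now let $x\to\infty$, so that $x=x_r$ and $b\to\infty$.
Let $X$ have the density $K(y)f(r-y)/\{rf(r)\}$ from (\ref{conv}), and put $V=\log(r-X)$.
We show that $(V-a)/\omega\toD\mathsf N(0,1)$.

For $y\le1$ we have $f(r-y)/f(r)\le2\exp\{yJ'(r-1)/h\}$, where $J'(r-1)\to0$.
Also $I(y)\ge yI(1)$ by concavity.
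Using $\int_0^hK\le\kappa_1$ and (\ref{bound1}), we get $\Prob(X\le1)\le C/r\to0$.

Where $r-e^u\ge1$, (\ref{upper}) bounds the density of $V$ by
$$
\{1+\mathrm o(1)\}(2\pi h)^{-1/2}e^{-G(u)/h},\qquad G(u)=D_r(r-e^u).
$$
Here $G(a)=G'(a)=0$.
For $e^u\le r/b^2$, (\ref{Iprime}) gives
$$
G''(u)=1-I'(r-e^u)e^u+I''(r-e^u)e^{2u}=1+\mathrm O(1/b).
$$
So $G(u)=\{1+\mathrm o(1)\}(u-a)^2/2$ uniformly on that range.
By Lemma \ref{l:shape}, the minimum of $D_r$ over a subinterval of $[0,x_r]$ is at an end point.
We have $D_r(1)\to I(1)>0$, while $D_r(r/2)$ and $D_r(r-r/b^2)$ are both equivalent to $b^2/2$.
Hence
$$
\Prob(1\le X\le r-r/b^2)\le Ch^{-1/2}\{e^{-I(1)/(2h)}+e^{-b^2/(3h)}\log b\}\to0.
$$
Thus, outside a set of vanishing probability, the density of $(V-a)/\omega$ is bounded by functions that tend to $\varphi$ in $L^1$.
This proves the asserted convergence.

It follows that $(x-X)/(\omega e^a)=(e^{V-a}-1)/\omega\toD\mathsf N(0,1)$.
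Since $a\to0$, the density of this variable is, locally uniformly in $\zeta$,
$$
\big\{\omega e^{I(x)/h}K(x-\omega e^a\zeta)e^{-a\zeta/\omega}\big\}\,e^{-\zeta^2/2+\mathrm o(1)}.
$$
The factor in braces is convex in $\zeta$.
Lemma \ref{l:convex} at $\zeta=0$ gives $\omega e^{I(x)/h}K(x)\to(2\pi)^{-1/2}$, as required.
\hfill$\square$
\bigskip

\noindent
\textbf{Proof of Theorems \ref{t:share} and \ref{t:fluct}.}
By scaling we take $m_{ij}=1$.
Put $r=e^c$.
To get the uniformity in Theorem \ref{t:share}, we let $c$ depend on $h$ with a finite limit $c_0$.
By (\ref{palm}) the conditional intensity of the claims is
$$
\Lambda_r(x)=\frac{K(x)f(r-x)}{xf(r)}.
$$

1. \textit{Excluding costly claims.}
Since $|\log y|\le1+J(y)$ and $I\ge0$, we have $(r-x)^{-1}\le Ce^{D_r(x)}$.
As $D_r\ge0$, (\ref{bound1}) gives for small $h$
\begin{equation}
\Lambda_r(x)\le Ch^{-2}\exp\{-D_r(x)/(2h)\},\qquad h\le x<r,
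\label{Lambda}
\end{equation}
uniformly for $r$ in compact subsets of $(0,\infty)$.
Fix a small $\epsilon>0$ and apply Lemma \ref{l:shape}.
If $c_0\le1$, the expected number of claims above $\epsilon$ vanishes.
This proves Theorem \ref{t:share} in that case.
If $c_0>1$, the expected number of claims above $\epsilon$ and outside $\mathcal W=(x_r-\epsilon,x_r+\epsilon)$ vanishes.

2. \textit{The case $c_0>1$.}
Evaluate $a,b,v$ at $x_r$, so that $b=c$ and $a=c(1-\rho)$.
From (\ref{Iprime}) and $J''(e^a)=(1-a)e^{-2a}$ we find
$$
D_r''(x_r)=\sigma^{-2},\qquad \sigma=\frac{ax_r\sqrt v}{(1-a)b}.
$$
By Theorem \ref{t:levy}$(ii)$, uniformly on $\mathcal W$,
$$
\Lambda_r(x)\sim A_r(x)(2\pi h)^{-1/2}e^{-D_r(x)/h},
$$
where $A_r(x)$ is continuous in $(r,x)$.
Since $r/(r-x_r)=b/a$, we have $A_r(x_r)=1/\sigma$.
By Laplace's method the expected number of claims in $\mathcal W$ tends to one.
Likewise, the expected number in $\mathcal W$ below $x_r+\omega\sigma z$ tends to $\Prob(N\le z)$.

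The second factorial moment density is $\Lambda_r(x_1)\Lambda_{r-x_1}(x_2)$.
For $x_1\in\mathcal W$ and small $\epsilon$, the total $r-x_1$ stays in a compact subset of $(0,e)$, because $r-x_r=e^a$.
By (\ref{Lambda}) and Lemma \ref{l:shape}, the expected number of pairs in $\mathcal W$ vanishes.
So with probability tending to one there is exactly one claim in $\mathcal W$, and it is the only claim above $\epsilon$.
Moreover $(rS_1-x_r)/(\omega\sigma)\toD\mathsf N(0,1)$.
This completes Theorem \ref{t:share}.
Theorem \ref{t:fluct}$(iii)$ follows from
$$
\frac\sigma r=\frac{\rho(1-\rho)\sqrt v}{1-a},\qquad v=\frac{2-\rho-a}\rho.
$$

3. \textit{The case of fixed $c<1$.}
Here $\alpha=D_r'(0)=e^{-1}-ce^{-c}>0$, so Lemma \ref{l:shape} gives $D_r(x)\ge\delta x$.
By (\ref{Lambda}), the expected number of claims above $MhL$ vanishes for a large $M>2/\alpha$.
For $x_1,\dots,x_l$ between $hL/(2\alpha)$ and $MhL$ we have, uniformly,
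$$
f(r-x_1-\dots-x_l)/f(r)\sim\exp\{ce^{-c}(x_1+\dots+x_l)/h\},
$$
and (\ref{Kmid}) applies with $\Psi\to1$.
In the variables $w_i=\alpha x_i/h$, the density (\ref{palm}) is therefore uniformly equivalent to
$\prod_i\eta h^{-1}w_i^{-5/2}e^{-w_i}$.
The integral of one factor from $L-\frac52\log L+z$ to $\alpha ML$ tends to $\eta e^{-z}$.
So the number of claims in this range has factorial moments tending to $(\eta e^{-z})^l$, and it is asymptotically Poisson.
Since $\alpha r=e^{c-1}-c$, part $(i)$ follows.

4. \textit{The case $c=1+\lambda h^{1/3}$.}
We use the expansion
\begin{equation}
J\{e(1+u)\}=\tfrac12+u-\tfrac16u^3+\mathrm O(u^4).
\label{Jcubic}
\end{equation}
Put $x_i=rh^{1/3}\xi_i$, and let $x$ and $\xi$ be the sums of the $x_i$ and the $\xi_i$.
Then
$$
e^{-x/(eh)}f(r-x)/f(r)\to\exp[\{(\lambda-\xi)^3-\lambda^3\}/6].
$$
With (\ref{Kmid}), this shows that (\ref{palm}), written in the variables $\xi_i$, converges to (\ref{JS}) locally uniformly on $(0,\infty)^l$.
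The exponential factor in (\ref{JS}) is at most one.
So the limiting factorial moments of order $l$ on a compact set are at most $C^l$, and they determine the joint law of the counts.
Hence the points $h^{-1/3}S_i$ converge in distribution to $\{\gamma_i(\lambda)\}$ on compact subsets of $(0,\infty)$.

It remains to show that no point escapes to infinity.
Claims above one are excluded by step 1.
By (\ref{Ismall}) and (\ref{Jcubic}), $D_e(x)\sim(x/e)^3/8$ as $x\to0$, so $D_e(x)\ge2\delta x^3$ on $(0,1]$.
Since $J''(e)=0$,
$$
|D_r(x)-D_e(x)|=\Big|\int_e^r\{J'(y-x)-J'(y)\}\,dy\Big|\le C|r-e|\,x\,(x+|r-e|).
$$
Thus $D_r(x)\ge\delta x^3$ for $Mh^{1/3}\le x\le1$ when $M$ is large.
By (\ref{bound2}), the expected number of claims in this range is at most $C\int_M^\infty\xi^{1/2}e^{-\delta\xi^3}d\xi$, where $C$ does not depend on $M$.
This vanishes as $M\to\infty$.
The ordered points therefore converge, which is part $(ii)$.
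\hfill$\square$
\bigskip

\noindent
\textbf{Proof of Theorem \ref{t:reserve}.}
Label the cells $1,\dots,q$ so that $m_1=\bar m$.

1. \textit{The solutions of (\ref{min}).}
The constraint binds, and the Lagrange conditions are
\begin{equation}
u_le^{-u_l}=tm_l\qquad\text{for some $t>0$ and all $l$}.
\label{lagrange}
\end{equation}
So all coordinates are positive.
In the variables $y_l=m_le^{u_l}$ we minimize $\sum J(y_l/m_l)$ subject to $\sum y_l=r$.
The function $J$ is strictly convex on $(0,e]$ and strictly concave on $[e,\infty)$.
Hence at most one $u_l$ exceeds one, since otherwise a small transfer between two cells would lower the cost.
If $m_l<m_1$ and $u_l>u_1$, then swapping $u_l$ and $u_1$ keeps the cost and makes the constraint slack, which is impossible.
After permuting cells with median $\bar m$, we may therefore take $u_1$ to be the largest coordinate.

2. \textit{Monotonicity.}
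This is clear for $q=1$.
For $q>1$, let $Q(s)$ be the minimum of $\sum_{l>1}J(y_l/m_l)$ subject to $\sum_{l>1}y_l=s$ and $0<y_l\le em_l$.
It is strictly convex on the interval where it is defined.
By step 1, $y_1$ minimizes $J(y/m_1)+Q(r-y)$.
Suppose that $r<r'$ have solutions with $y_1>y_1'$.
Strict convexity gives
$$
Q(r-y_1')+Q(r'-y_1)<Q(r-y_1)+Q(r'-y_1').
$$
This contradicts the sum of the two optimality inequalities.
So $u(r)$ and $H(r)$ are non-decreasing for every choice of solutions.
At a continuity point of $H$, all solutions consequently give the same value $H(r)$.

3. \textit{Part $(i)$.}
The vector with coordinates $\log(Y_l/m_l)$ has density proportional to $\exp\{-\sum u_l^2/(2h)\}$.
The feasible set in (\ref{min}) is the closure of its interior.
So, given $Y_{\mathcal A}\ge r$, the distance from this vector to the compact set of solutions vanishes in probability.
Given the vector, the claims in each cell have the conditional law of Theorem \ref{t:share}.
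By that theorem, the largest claim in cell $l$ is $Y_l\rho\{\log(Y_l/m_l)\}+\mathrm o_{\mathsf P}(1)$ and the second largest vanishes.
Steps 1 and 2 and the continuity of $\rho$ now give $(i)$.

4. \textit{Part $(ii)$.}
We have $H(r)>0$ exactly when $u_1>1$.
In that case $r>\sum m_l+(e-1)m_1$, since all coordinates are positive.
If instead $u_1\le1$, then (\ref{lagrange}) gives $t\le1/(em_1)$ and so $u_l\le u_l^*$ for all $l$.
This implies $r\le r^*$, where $r^*=\sum m_l\exp(u_l^*)=em_1\sum u_l^*$.
Monotonicity gives $(ii)$.

5. \textit{Part $(iii)$.}
Suppose $H(r)\to0$ as $r\downarrow r_c$.
Along a subsequence the solutions converge to a solution at $r_c$ with $u_1=1$ and all $u_l\le1$.
By (\ref{lagrange}) this is $u^*$, so $u^*$ solves (\ref{min}) at $r^*$.
We show that each condition rules this out.

If $m_1=m_2=m_3$, then $u_1^*=u_2^*=u_3^*=1$.
Multiply $y_1,y_2,y_3$ by $1+2\epsilon$, $1-\epsilon$ and $1-\epsilon$.
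The total is unchanged.
By (\ref{Jcubic}), $\sum J(y_l/m_l)$ changes by $-\epsilon^3+\mathrm O(\epsilon^4)$, which is negative for small $\epsilon>0$.

For the second condition put $Z=\sum(u_l^*)^2$.
Since $u_l^*\ge m_l/(em_1)$, we have $Z\ge100/e^2>13.5$.
Also
$$
r^*-\sum m_l=em_1\sum u_l^*\{1-\exp(-u_l^*)\}\le em_1Z.
$$
So the vector $\{\log(1+eZ),0,\dots,0\}$ is feasible at $r^*$.
The function $\sqrt Z-\log(1+eZ)$ is positive at $13.5$ and increasing for $Z>4$.
This vector therefore has a lower cost than $u^*$.
\hfill$\square$

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{References}
\begin{description}
\setlength\itemsep{-3pt}
\setlength\labelsep{0pt}
\item Aldous, D.\ (1997) Brownian excursions, critical random graphs and the multiplicative coalescent. \textit{Annals of Probability} 25, 812--854.
\item Asmussen, S., Jensen, J.L.\ and Rojas-Nandayapa, L.\ (2016) On the Laplace transform of the lognormal distribution. \textit{Methodology and Computing in Applied Probability} 18, 441--458.
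\item Bollob\'as, B., Grimmett, G.\ and Janson, S.\ (1996) The random-cluster model on the complete graph. \textit{Probability Theory and Related Fields} 104, 283--317.
\item Bondesson, L.\ (1992) \textit{Generalized Gamma Convolutions and Related Classes of Distributions and Densities}. New York: Springer.
\item Bondesson, L.\ (2002) On the L\'evy measure of the lognormal and the logCauchy distributions. \textit{Methodology and Computing in Applied Probability} 4, 243--256.
\item Erd\H{o}s, P.\ and R\'enyi, A.\ (1960) On the evolution of random graphs. \textit{Publications of the Mathematical Institute of the Hungarian Academy of Sciences} 5, 17--61.
\item Fortuin, C.M.\ and Kasteleyn, P.W.\ (1972) On the random-cluster model I. \textit{Physica} 57, 536--564.
\item Harnau, J.\ and Nielsen, B.\ (2018) Over-dispersed age-period-cohort models. \textit{Journal of the American Statistical Association} 113, 1722--1732.
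\item Janson, S.\ and Spencer, J.\ (2007) A point process describing the component sizes in the critical window of the random graph evolution. \textit{Combinatorics, Probability and Computing} 16, 631--658.
\item Kuang, D.\ and Nielsen, B.\ (2018) Generalized log-normal chain-ladder. arXiv:1806.05939.
\item Laverny, O., Ferriero, A.\ and Nisipasu, E.\ (2022) Parametric divisibility of stochastic losses. arXiv:2210.06034.
\item Mallows, C.L.\ and Riordan, J.\ (1968) The inversion enumerator for labeled trees. \textit{Bulletin of the American Mathematical Society} 74, 92--94.
\item Pakes, A.G.\ (2011) Lambert's $W$, infinite divisibility and Poisson mixtures. \textit{Journal of Mathematical Analysis and Applications} 378, 480--492.
\item Perman, M., Pitman, J.\ and Yor, M.\ (1992) Size-biased sampling of Poisson point processes and excursions. \textit{Probability Theory and Related Fields} 92, 21--39.
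\item Pitman, J.\ (2003) Poisson-Kingman partitions. In \textit{Statistics and Science: A Festschrift for Terry Speed}, IMS Lecture Notes 40, 1--34.
\item Spencer, J.\ (1997) Enumerating graphs and Brownian motion. \textit{Communications on Pure and Applied Mathematics} 50, 291--294.
\item Stepanov, V.E.\ (1970) On the probability of connectedness of a random graph $\mathcal G_m(t)$. \textit{Theory of Probability and Its Applications} 15, 55--67.
\item Thorin, O.\ (1977) On the infinite divisibility of the lognormal distribution. \textit{Scandinavian Actuarial Journal} 1977, 121--148.
\item van der Hofstad, R.\ and Spencer, J.\ (2006) Counting connected graphs asymptotically. \textit{European Journal of Combinatorics} 27, 1294--1320.
\item Watanabe, T.\ and Yamamuro, K.\ (2010) Local subexponentiality and self-decomposability. \textit{Journal of Theoretical Probability} 23, 1039--1067.
\item Wright, E.M.\ (1977) The number of connected sparsely edged graphs. \textit{Journal of Graph Theory} 1, 317--330.
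\end{description}

\end{document}
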